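# THE PRICE OF MANY SHIFTS IN CVaR-BASED MINIMAX REGRET OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how the number $K$ of candidate distribution shifts affects minimax regret optimization (MRO) under conditional value at risk (CVaR). The setting is bounded squared loss, a convex class with entropy exponent $\theta<2$, known weights bounded by $B\ge2$, and tail levels near $\alpha_0\le1/8$. The effective sample size $m=n\alpha_0/B$ is at least the entropy constant plus $\ln K$. For every fixed leading constant larger than one, we find the minimax order of the remainder in the oracle inequality. Capacity costs $m^{-2/(2+\theta)}$. The shifts cost $\sqrt{\ln(eK)/m}$ at a fixed level. Averaged over levels in $[\alpha_0,2\alpha_0]$, they cost $K/m$ for $K\le\sqrt m$ and $\sqrt{\ln(eK/\sqrt m)/m}$ for larger $K$. For estimators in the class, the linear cost persists in linear models of dimension $O(K^{\epsilon})$, for any fixed $\epsilon>0$, even if one counts only levels at which a single predictor is optimal for all shifts.

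**Keywords:** Minimax regret optimization; conditional value at risk; distribution shift; minimax lower bound; oracle inequality

**2010 MR Subject Classification:** 62C20; 68Q32

## 1 Introduction

Minimax regret optimization (MRO) seeks a predictor whose excess risk is small under each of $K$ possible test distributions. Agarwal and Zhang [1] bounded its sampling error by order $n^{-1/2}$ for Lipschitz losses. For squared loss and convex classes they obtained a fast rate, in which the shifts contribute only $(\ln K)/n$. Stochastic algorithms were developed in [2]. Tao and Deng [3] replaced the expected risk by conditional value at risk (CVaR) at tail level $\alpha$. For weights bounded by $B$ and entropy exponent $\theta$, their error bound has order
$$\frac B\alpha\max\Big\{\sqrt{\frac{\ln(2K)}{n}},\ n^{-\frac1{2+\theta}}\Big\}.\tag{1.1}$$
It is natural to ask whether the fast rate of [1] also carries over to CVaR.

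More is known about CVaR for a single distribution, including deviation inequalities [4] and Rademacher bounds [5]. Mansouri [6] gives minimax rates for finite classes with effective sample size $n\alpha$. Mulumudi et al. [7] treat heavy tails and isolate the error of threshold estimation under a quantile margin condition. To our knowledge, the optimal dependence of CVaR regret on the number of shifts has not been determined.

This paper determines it for bounded squared loss and convex classes with $\theta<2$. Let $\alpha_0\le1/8$ and $B\ge2$, and let $m=n\alpha_0/B$ be at least the entropy constant plus $\ln K$. For any fixed leading constant $A>1$, Theorem 1 shows that the minimax remainder in the oracle inequality has order $m^{-2/(2+\theta)}+\psi$, with $\psi$ as follows.

| Tail level | Price $\psi$ of $K$ shifts |
|---|---|
| fixed at $\alpha_0$ | $\sqrt{\ln(eK)/m}$ |
| uniform on $[\alpha_0,2\alpha_0]$, $K\le\sqrt m$ | $K/m$ |
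| uniform on $[\alpha_0,2\alpha_0]$, $K>\sqrt m$ | $\sqrt{\ln(eK/\sqrt m)/m}$ |

The theorem also covers every intermediate range of levels. The lower bound $\psi$ holds for all estimators, already for a one-parameter class and covariate shifts with weights at least $1/2$. The estimator of [3], with its threshold restricted to the range of the loss, attains the rate. Thus averaging over levels can restore a term of order $1/n$, but its coefficient is $K$ rather than $\ln K$.

Theorem 2 shows that the linear price does not require any disagreement between the shifts at the levels counted. It concerns estimators with values in the class, and uses a linear model of dimension $DK^{1/D}$, for any fixed integer $D$, with weights that may vanish.

Section 2 recalls MRO and CVaR, and Section 3 defines the minimax problem. Section 4 proves the matching bounds. Section 5 treats zero minimax regret, and Section 6 concludes.

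## 2 Preliminaries

### 2.1 Minimax Regret Optimization

Let $\mathcal X$ be compact and $\mathcal Z=\mathcal X\times[-\frac12,\frac12]$. The sample $z_1,\dots,z_n$ is drawn independently from $P$. We write $Ph$ for the expectation of $h$ and $P_nh$ for its sample mean. The loss is $\ell_f(z)=(y-f(x))^2$.

The learner knows a class $\mathcal F\subset C(\mathcal X)$ and a finite set $\mathcal W$ of nonnegative weights with $Pw=1$. The test distributions are $w\,dP$. MRO minimizes the empirical version of
$$\max_{w\in\mathcal W}\Big\{P[w\ell_f]-\inf_{g\in\mathcal F}P[w\ell_g]\Big\}.$$
Let $R^*$ be the minimum of this quantity. For convex $\mathcal F$, Theorem 4 of [1] bounds the regret of the empirical minimizer, at fixed confidence, by
$$O\big(R^*+B(d_{\mathcal F}+\ln|\mathcal W|)/n\big),\tag{2.1}$$
where $d_{\mathcal F}$ is one plus the metric entropy at scale of order $1/(nB)$.

### 2.2 Conditional Value at Risk

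For $f:\mathcal X\to[-\frac12,\frac12]$ and $\alpha\in(0,1]$, CVaR has the standard primal and dual forms (see [8, 6])
$$\alpha\,\mathcal C^w_\alpha(f)=\min_{\tau\in[0,1]}\big\{\alpha\tau+P[w(\ell_f-\tau)_+]\big\}=\max_{0\le q\le1,\ P[wq]=\alpha}P[wq\ell_f].\tag{2.2}$$
A feasible $q$ is optimal if it selects the largest losses: $q=1$ above some threshold and $q=0$ below it. We call the selected mass the tail.

## 3 CVaR-based MRO over a Range of Levels

Define
$$r^w_\alpha(f)=\mathcal C^w_\alpha(f)-\min_{g\in\mathcal F}\mathcal C^w_\alpha(g),\qquad R_\alpha(f)=\max_{w\in\mathcal W}r^w_\alpha(f),\qquad R^*_\alpha=\min_{f\in\mathcal F}R_\alpha(f).$$
The estimator $\hat f^{\rm MRO}_\alpha$ minimizes $R_\alpha$ over $\mathcal F$ after $P$ is replaced by $P_n$ in the primal form of (2.2). In [3] the threshold ranges over $\mathbb R$. The two definitions agree when $P_nw\ge\alpha$ for all $w$. If $P_nw<\alpha$, the unrestricted empirical CVaR is $-\infty$.

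Fix $\alpha_0$ and $\rho\in[0,1]$. Let $\mathbb E_\alpha$ denote the uniform average over $I=[\alpha_0,(1+\rho)\alpha_0]$, so that $\rho=0$ means a fixed level. An estimator sees the sample and $\alpha$ and returns $\hat f_\alpha:\mathcal X\to[-\frac12,\frac12]$, not necessarily in $\mathcal F$. For a leading constant $A\ge1$, its remainder is
$$\mathcal E(\hat f,P)=\mathbb E_\alpha\mathbb E\big(R_\alpha(\hat f_\alpha)-AR^*_\alpha\big)_+ .$$
The choice $A=1$ corresponds to (1.1), and $A>1$ to (2.1). For $\rho>0$, the remainder measures how well a whole range of risk-averse solutions is learned under one distribution $P$.

## 4 Matching Regret Bounds for CVaR-based MRO

**Assumption 1** The class $\mathcal F$ is convex and compact, and its members take values in $[-\frac12,\frac12]$.

Consequently $\ell_f\in[0,1]$ and $|\ell_f-\ell_g|\le2|f-g|$.

**Assumption 2** The set $\mathcal W$ has at most $K$ elements, each with $0\le w\le B$ and $Pw=1$.

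**Assumption 3** For some $H\ge1$ and $\theta\in(0,2)$, the sup-norm covering numbers satisfy $\ln\mathcal N(\mathcal F,\delta)\le H\delta^{-\theta}$ for all $\delta>0$.

Throughout this section $B\ge2$, $0<\alpha_0\le1/8$ and $m:=n\alpha_0/B\ge H+\ln K$. Put
$$\eta=\Big(\frac Hm\Big)^{\frac1{2+\theta}},\qquad \kappa=\frac K{1+\rho\sqrt m},\qquad \lambda=1+\ln\max\{\kappa,1\},\qquad \psi=\min\{\kappa,1\}\sqrt{\frac\lambda m}.$$
Constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\theta$ and $A$.

### 4.1 Lower Bounds

**Lemma 1** ([9, Chapter 2]) Every test between two distributions has average error probability at least $(1-\mathrm{TV})/2$. Moreover, $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

In the next construction, each shift prefers first one sign of a parameter and then the other as the level increases. The sample cannot locate this reversal precisely. Different shifts place their reversals at different levels, so their costs add.

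**Proposition 1** Let $A\ge1$. There are a one-parameter class and $K$ weights $w(x)\in[\frac12,B]$ satisfying Assumptions 1–3 such that every estimator has $\sup_P\mathcal E(\hat f,P)\gtrsim\psi$. If $\rho=0$, all the distributions used have $R^*_{\alpha_0}=0$.

**Proof** *Step 1: the instances.* Set
$$\gamma=\frac{\alpha_0}{60}\sqrt{\frac\lambda m},\qquad J=\min\big\{K,\,1+\lfloor\rho\sqrt{m/\lambda}\rfloor\big\},\qquad N=\lfloor K/J\rfloor .$$
Since $\lambda\le m$, we have $8J\gamma\le\alpha_0/2$. Split $\{1,\dots,K\}$ into $J$ blocks of size at least $N$. Let $b_j=\alpha_0+8(j-1)\gamma$ and $I_j=[b_j,b_j+\gamma]$. For $k$ in block $j$, put $a_k=b_j+\gamma\in[\alpha_0,3\alpha_0/2]$.

Let $\mathcal X=\{\pm1\}^K\cup\{x_*,x_0\}$ and $p=2\alpha_0/B$. For $\vartheta\in[-1,1]^K$, define $P_\vartheta$ as follows.

- With probability $p$, the input $u\in\{\pm1\}^K$ has independent coordinates with means $\vartheta_k$, and independently $y$ is uniform on $\{\pm\frac12\}$.
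- With probability $p$, the coordinates are independent with means $-\vartheta_k$, and $y=0$.
- The points $(x_*,\frac38)$, $(x_*,-\frac14)$, $(x_*,\frac18)$ have masses $\gamma,3\gamma,3\gamma$.
- The remaining mass is at $(x_0,0)$.

The weights are
$$w_k(u)=\frac{a_k}p+\frac B4u_k,\qquad w_k(x_*)=1,\qquad w_k(x_0)=\frac{1-2a_k-7\gamma}{1-2p-7\gamma}.$$
The first value lies in $[B/4,B]$ and the last in $[\frac12,1]$. Conditionally on the cube, $u_k$ has mean zero, so $P_\vartheta w_k=1$ for every $\vartheta$. The $w_k$-weighted mass of $\{|y|=\frac12\}$ is $a_k+\alpha_0\vartheta_k/2$.

Let $\mathcal F=\{f_t=t\mathbf 1_{\{x_*\}}:|t|\le c\}$ with $c=\min\{1/(112A),\theta^{1/\theta}/2\}$. Assumption 3 holds because $\ln\lceil c/\delta\rceil\le(2c/\delta)^\theta/\theta\le\delta^{-\theta}$.

Choose $\vartheta$ at random. Independently in each block, pick a uniform *active* index $k$ and a uniform sign. Set $\vartheta_k=-4\gamma/\alpha_0$ for the sign $+$ and $\vartheta_k=-10\gamma/\alpha_0$ for the sign $-$. All other coordinates are zero.

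*Step 2: the regret.* For $|t|\le c$, the losses of $f_t$ decrease along the labels $\pm\frac12,\frac38,-\frac14,\frac18,0$. Hence
$$\alpha\,\mathcal C^{w_k}_\alpha(f_t)=\text{const}+st^2-2tS(s).\tag{4.1}$$
Here $s$ is $\alpha-a_k-\alpha_0\vartheta_k/2$ clipped to $[0,7\gamma]$, and $S(s)$ is the integral of the label over the first $s$ units of mass at $x_*$. Direct calculation gives
$$S(0)=S(7\gamma)=0,\qquad S\ge\gamma/8\ \text{ on }[\gamma,2\gamma],\qquad S\le-\gamma/4\ \text{ on }[4\gamma,5\gamma].$$

Let $\alpha\in I_j$. Indices in later blocks, and inactive indices in block $j$, have $s=0$ and hence zero regret on $\mathcal F$. Indices in earlier blocks have $s=7\gamma$ and regret at most $7\gamma c^2/\alpha$ on $\mathcal F$. Choosing the best $t$ for the active index gives
$$R^*_\alpha\le7\gamma c^2/\alpha,$$
with $R^*_\alpha=0$ when $j=1$.

The active index has $s\in[\gamma,2\gamma]$ or $s\in[4\gamma,5\gamma]$, so $S(s)$ has the sign of the block. Consider any predictor $f$ with $f(x_*)S(s)\le0$. Setting $f$ to zero away from $x_*$ cannot increase its CVaR. Indeed, the labels there are conditionally symmetric, the weights depend only on $x$, and $((y-t)^2-\tau)_+$ is convex in $t$. By convexity and (4.1), then setting $f(x_*)$ to zero cannot increase the active CVaR either. Thus
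$$\alpha R_\alpha(f)\ge2c|S(s)|-sc^2\ge c\gamma/4-5c^2\gamma\ge c\gamma/8 .$$
Since $c\le1/(112A)$, it follows that
$$R_\alpha(f)-AR^*_\alpha\ge\frac{c\gamma}{16\alpha}\ge\frac{c\gamma}{32\alpha_0}.\tag{4.2}$$

*Step 3: the sign cannot be learned.* We use the second-moment method of [10]. Fix the parameters outside block $j$, and let $Q$ be the law of the sample when $\vartheta$ vanishes on block $j$. Let $\sigma_i=1$ if $|y_i|=\frac12$, let $\sigma_i=-1$ for the other observations on the cube, and let $\sigma_i=0$ off the cube.

Activating $k$ with value $\vartheta_k$ gives the likelihood ratio $L_k=\prod_i(1+\vartheta_k\sigma_iu_{ik})$. For distinct $k,k'$ in the block,
$$\mathbb E_QL_kL_{k'}=1,\qquad \mathbb E_QL_k^2=(1+2p\vartheta_k^2)^n\le e^{400m\gamma^2/\alpha_0^2}=e^{\lambda/9}.$$
Since $J\le1+\rho\sqrt m$, we have $N\ge\max\{1,\lfloor\kappa\rfloor\}$. Therefore $\lambda\le1+\ln(2N)\le8\ln(1+N/4)$.

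For either sign, the mixture over $k$ thus has $\chi^2$-divergence at most $(e^{\lambda/9}-1)/N\le1/4$ from $Q$. By Lemma 1, the two mixtures are within total variation $1/2$ of each other. Hence, for every $\alpha\in I_j$, (4.2) applies to $\hat f_\alpha$ with probability at least $1/4$.

*Step 4: averaging.* If $J\ge2$, then $\gamma\le\rho\alpha_0/60$ and all $I_j$ lie in $I$. For every $J$, a uniform level therefore lies in $\bigcup_jI_j$ with probability
$$\min\Big\{1,\frac{J\gamma}{\rho\alpha_0}\Big\}\ge\frac{\min\{1,\kappa\}}{60},$$
where the left side is $1$ if $\rho=0$. The prior average of $\mathcal E(\hat f,P_\vartheta)$ is consequently $\gtrsim\min\{1,\kappa\}\gamma/\alpha_0\asymp\psi$. ∎

For $B\ge4$ the constant weight may be added to $\mathcal W$. It behaves like an index in an earlier block, and (4.2) is unchanged.

The capacity term follows from Assouad's classical argument [9], with the regression problem embedded in the tail as in [6].

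**Proposition 2** There are a class and a single weight satisfying Assumptions 1–3 such that every estimator has $\sup_P\mathcal E(\hat f,P)\gtrsim\eta^2$.

**Proof** Let $d=\lceil H\eta^{-\theta}\rceil\ge m\eta^2$ and $h=c_1\eta$, where $0<c_1\le1/8$ and $2(2c_1)^\theta\le\theta$. On $\{x_0,\dots,x_d\}$, take all $f$ with $f(x_0)=0$ and $|f(x_i)|\le h$. The entropy is at most $d(2h/\delta)^\theta/\theta\le H\delta^{-\theta}$.

For $\omega\in\{\pm1\}^d$, give each $x_i$, $i\ge1$, mass $\alpha_0/(Bd)$, weight $B$, and labels $\pm\frac12$ with mean $\omega_ih$. Put the remaining mass at $(x_0,0)$, with weight $(1-\alpha_0)/(1-\alpha_0/B)$.

For $\alpha\in I$ we have $\alpha\mathcal C^w_\alpha(f)\ge P[w\ell_f\mathbf 1_{\{x\ne x_0\}}]$, with equality on $\mathcal F$. Thus $R^*_\alpha=0$ and
$$R_\alpha(f)\ge\frac1{2d}\sum_{i=1}^d(f(x_i)-\omega_ih)^2.$$
Sample laws that differ in one sign have $\mathrm{KL}\le18mh^2/d\le1/2$. Under the uniform prior, each sign is therefore missed with probability at least $1/4$. The average regret is at least $h^2/8$. ∎

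### 4.2 Upper Bounds

Fix $\alpha\in I$, and note that $B/n\le\alpha/m$. Choose $\varepsilon\in(0,\frac14]$ with $(1+2\varepsilon)/(1-2\varepsilon)\le A$, where now $A>1$. For $x\ge1$ write $\Gamma=\alpha(\eta^2+x/m)$.

**Lemma 2** (Bernstein's inequality [11]) If $|h|\le U$, then with probability at least $1-2e^{-x}$,
$$|(P_n-P)h|\le\sqrt{2xPh^2/n}+Ux/n .$$
In particular, if $0\le h\le B$, the right side is at most $\epsilon Ph+2\alpha x/(\epsilon m)$ for every $\epsilon\in(0,1]$.

**Lemma 3** Let $0\le v\le B$. Let $\mathcal G$ be a class of functions into $[-1,1]$ with $\ln\mathcal N(\mathcal G,\delta)\lesssim H\delta^{-\theta}$ for $\delta\le1$. Each statement below holds with probability at least $1-Ce^{-x}$, simultaneously for all $g\in\mathcal G$.

(i) If $Pv=\alpha$, then $|(P_n-P)[vg]|\le\frac\varepsilon8P[vg^2]+C\Gamma$.

(ii) $P_n[vg_+]\ge(1-\varepsilon)\int_0^1\min\{2\alpha,P[v\mathbf 1_{\{g>t\}}]\}\,dt-C\Gamma$.

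**Proof** We use the identity $H\eta^{-\theta}/m=\eta^2$ in both parts.

(i) This is a chaining argument. Let $\delta_j=2^{-j}\eta$, up to the first index $j_*$ with $\delta_{j_*}\le\eta^2$. Let $g_j$ approximate $g$ in a minimal $\delta_j$-net. Apply Lemma 2 with $x_j=x+j+CH\delta_j^{-\theta}$, taking union bounds over $g_0$ and the pairs $(g_{j-1},g_j)$.

Since $P[vg_0^2]\le2P[vg^2]+2\alpha\eta^2$,
$$|(P_n-P)[vg_0]|\le\tfrac\varepsilon{16}P[vg_0^2]+C\alpha x_0/m\le\tfrac\varepsilon8P[vg^2]+C\Gamma .$$
The $j$th increment contributes at most $3\alpha\delta_j(\sqrt{2x_j/m}+x_j/m)$. Here $H\delta_j^{-\theta}/m=\eta^22^{j\theta}\le4$. As $\theta<2$, the increments sum to at most
$$C\alpha\eta\sum_j2^{-j}\Big(\eta2^{j\theta/2}+\sqrt{\tfrac{x+j}m}+\tfrac{x+j}m\Big)\lesssim\Gamma .$$
Finally, $g-g_{j_*}$ contributes at most $\eta^2(P_nv+\alpha)\lesssim\Gamma$, again by Lemma 2.

(ii) Let $r^3=1-\varepsilon$ and $t_j=r^j$, and let $j_*$ be the first index with $t_{j_*}\le\eta^2$. For $1\le j\le j_*$, approximate $g$ by $g'$ in a net of radius $(t_j-t_{j+1})/2$. The set $\{g'>(t_j+t_{j+1})/2\}$ lies between $\{g>t_j\}$ and $\{g>t_{j+1}\}$. Lemma 2 and a union bound with $x_j=x+j+CHt_j^{-\theta}$ give
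$$P_n[v\mathbf 1_{\{g>t_{j+1}\}}]\ge rP[v\mathbf 1_{\{g>t_j\}}]-C\alpha x_j/m .$$
Multiply by $t_{j+1}-t_{j+2}=r^2(t_{j-1}-t_j)$ and sum to obtain
$$P_n[vg_+]\ge r^3\int_{t_{j_*}}^1P[v\mathbf 1_{\{g>t\}}]\,dt-\frac{C\alpha}m\sum_{j=1}^{j_*}t_jx_j .$$
The last term is $\lesssim\Gamma$, because $\sum_jt_j^{1-\theta}\le\sum_jt_j^{-\theta/2}\lesssim\eta^{-\theta}$. The interval $[0,t_{j_*}]$ contributes at most $2\alpha\eta^2$ to the truncated integral. ∎

For each weight, define
$$V_w(a)=\min_{f\in\mathcal F,\ \tau\in[0,1]}\big\{a\tau+P[w(\ell_f-\tau)_+]\big\},\qquad a\in\mathbb R .$$
This function is concave, equals $a$ for $a\le0$, and is constant for $a\ge1$. Hence $V_w(a)=\int\min\{a,t\}\,d\nu_w(t)$ for a probability measure $\nu_w$ on $[0,1]$. For $u\ge0$,
$$\Omega_w(u):=2V_w(\alpha)-V_w(\alpha+u)-V_w(\alpha-u)=\int(u-|\alpha-t|)_+\,d\nu_w(t).\tag{4.3}$$
The next result shows that a shift is costly only at levels near which $\nu_w$ has substantial mass.

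**Proposition 3** Under Assumptions 1–3, for each $\alpha\in I$ there are random variables $Z_w\ge0$ with $\operatorname{Prob}\{Z_w>y\}\le2e^{-my^2/32}$ for all $y>0$, such that the following holds. Put
$$X_w=\int\big(Z_w-\varepsilon|\alpha-t|/\alpha_0\big)_+\,d\nu_w(t).$$
For every $x\ge1$, with probability at least $1-CKe^{-x}$,
$$R_\alpha(\hat f^{\rm MRO}_\alpha)\le AR^*_\alpha+C\Big(\eta^2+\frac xm\Big)+6\max_wX_w .$$

**Proof** Fix $w$ and omit it from the notation. Sion's minimax theorem [12] applies to $P[wq\ell_f]$ on $\mathcal F$ and the weakly compact set of feasible $q$ in (2.2). It yields $f^*$ and $q$ with
$$V(\alpha)=\alpha\mathcal C_\alpha(f^*)=P[wq\ell_{f^*}]=\min_{f\in\mathcal F}P[wq\ell_f].$$
Let $\tau^*$ be an optimal threshold for $f^*$. Put $v=wq$, $v'=w(1-q)$, $\Delta=P_nv-\alpha$ and $Z=\min\{|\Delta|/\alpha_0,2\}$.

Lemma 2 gives $|\Delta|\le\alpha(\sqrt{2x/m}+x/m)$ with probability at least $1-2e^{-x}$, for every $x>0$. Taking $x=my^2/32$ proves the tail bound for $Z$. The main claim is trivial if $x/m>\varepsilon^2/8$, since regrets are at most one. We may therefore assume $|\Delta|\le\varepsilon\alpha$.

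*Step 1: decomposition.* Let $g=\max\{\ell_f,\tau\}-\ell_{f^*}$. Then
$$G(f,\tau):=\alpha\tau+P[w(\ell_f-\tau)_+]-V(\alpha)=P[vg]+P[v'(\ell_f-\tau)_+].$$
Up to a constant independent of $(f,\tau)$, the empirical objective is
$$\hat G(f,\tau)=P_n[vg]+P_n[v'(\ell_f-\tau)_+]-\Delta(\tau-\tau^*).\tag{4.4}$$
At $(f^*,\tau^*)$ both integrands are nonnegative and $G=0$. Thus $\hat G(f^*,\tau^*)=0$ almost surely.

Convexity of $\mathcal F$ gives $P[v(f-f^*)^2]\le P[v(\ell_f-\ell_{f^*})]$, as in [1, Lemma 5]. Since $g=(\tau-\ell_f)_++\ell_f-\ell_{f^*}$, we obtain the Bernstein condition of [13]:
$$P[vg^2]\le2P[v(\tau-\ell_f)_+]+8P[v(f-f^*)^2]\le8P[vg].\tag{4.5}$$

*Step 2: the threshold term.* Define
$$\tilde G(f,\tau)=P[vg]+\int_\tau^1\min\{2\alpha,P[v'\mathbf 1_{\{\ell_f>t\}}]\}\,dt\le G(f,\tau).$$
Let $\tau'=\inf\{t\in[0,1]:P[v'\mathbf 1_{\{\ell_f>t\}}]\le2\alpha\}$. For $\tau\ge\tau'$ we have $\tilde G=G$. Below $\tau'$, the slope of $\tilde G$ in $\tau$ is at most $\alpha-2\alpha$. Hence, for $|u|\le\alpha$,
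$$\tilde G(f,\tau)+u\tau\ge\min_{t\in[0,1]}\{G(f,t)+ut\}\ge V(\alpha+u)-V(\alpha).\tag{4.6}$$
The first inequality with $u=0$ gives $\tilde G(f,\tau)\ge\alpha r_\alpha(f)$.

We also have $V(\alpha-u)\le V(\alpha)-u\tau^*$. Together with (4.6), this yields
$$-u(\tau-\tau^*)\le\tilde G(f,\tau)+\Omega(|u|).$$
Taking $u=\pm\Delta/\varepsilon$ and using (4.3), we obtain
$$|\Delta||\tau-\tau^*|\le\varepsilon\tilde G(f,\tau)+\alpha X.\tag{4.7}$$

*Step 3: comparison of regrets.* The classes $\{g\}$ and $\{\ell_f-\tau\}$ are Lipschitz images of $\mathcal F\times[0,1]$, so Lemma 3 applies to them. Let $U=\alpha X+C\Gamma$. By (4.4), (4.5) and (4.7), for all $(f,\tau)$,
$$\hat G(f,\tau)\ge(1-2\varepsilon)\tilde G(f,\tau)-U\ge(1-2\varepsilon)\alpha r_\alpha(f)-U .$$
In particular, $-U\le\min\hat G\le0$.

Let $f^\circ$ attain $R^*_\alpha$, and let $\tau^\circ$ be its optimal threshold for $w$. Apply Lemma 3(i), Lemma 2 for the single function $v'(\ell_{f^\circ}-\tau^\circ)_+$, and (4.7). They give
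$$\hat G(f^\circ,\tau^\circ)\le(1+2\varepsilon)\alpha R^*_\alpha+U .$$
The empirical regret satisfies $\alpha\hat r_\alpha(f)=\min_\tau\hat G(f,\tau)-\min\hat G$. Therefore
$$\hat r_\alpha(f)\ge(1-2\varepsilon)r_\alpha(f)-U/\alpha,\qquad \hat r_\alpha(f^\circ)\le(1+2\varepsilon)R^*_\alpha+2U/\alpha .$$
Take a union bound over $w$, use the empirical optimality of $\hat f^{\rm MRO}_\alpha$, and divide by $1-2\varepsilon\ge\frac12$. ∎

### 4.3 The Minimax Rate

**Theorem 1** Fix $A>1$ and $\theta\in(0,2)$. Let $B\ge2$, $\alpha_0\in(0,\frac18]$, $\rho\in[0,1]$, $H\ge1$, $K\ge1$ and $m=n\alpha_0/B\ge H+\ln K$. Then
$$\sup_{\mathcal X,\mathcal F,\mathcal W}\ \inf_{\hat f}\ \sup_P\ \mathcal E(\hat f,P)\ \asymp\ \Big(\frac Hm\Big)^{\frac2{2+\theta}}+\min\{\kappa,1\}\sqrt{\frac{1+\ln\max\{\kappa,1\}}m},$$
where $\kappa=K/(1+\rho\sqrt m)$ and the suprema are subject to Assumptions 1–3. The estimator $\hat f^{\rm MRO}$ attains the upper bound. The lower bound also holds for $A=1$.

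**Proof** Propositions 1 and 2 give the lower bound. For the upper bound, integrating Proposition 3 over $x$ gives
$$\mathbb E\big(R_\alpha(\hat f^{\rm MRO}_\alpha)-AR^*_\alpha\big)_+\lesssim\eta^2+\frac{\ln(eK)}m+\mathbb E\max_wX_w .$$
For every $s\ge0$,
$$\max_wX_w\le s+\sum_w\int\big(Z_w-s-\varepsilon|\alpha-t|/\alpha_0\big)_+\,d\nu_w(t).$$
The tail bound for $Z_w$ then yields
$$\mathbb E\max_wX_w\le s+\frac C{\sqrt m}\,e^{-ms^2/32}\sum_w\int\exp\Big\{-\frac{m\varepsilon^2(\alpha-t)^2}{32\alpha_0^2}\Big\}\,d\nu_w(t).$$
For each $t$, the average of the integrand over $\alpha\in I$ is at most $C/(1+\rho\sqrt m)$. The probability measures $\nu_w$ do not depend on $\alpha$. The averaged right side is therefore at most $s+C\kappa m^{-1/2}e^{-ms^2/32}$. With $s=\sqrt{32(\lambda-1)/m}$, this is $\lesssim\psi$.

It remains to absorb $\ln(eK)/m$. If $\kappa\le1$, then $\psi\ge K/(2m)$. If $\kappa>1$, then $\ln(eK)\le\ln(2\sqrt m)+\lambda$ and $\lambda\le m$. In both cases $\ln(eK)/m\lesssim\psi$. ∎

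Theorem 1 shows how far (1.1) can be improved. With squared loss, convexity and a leading constant above one, its capacity rate can be squared, and no more. Its dependence $\sqrt{\ln K/n}$ cannot be improved at a fixed level, even when $R^*_\alpha=0$. In particular, (2.1) does not extend to CVaR.

For $\rho=1$, the price $\psi$ has the order of Tsybakov's rate for convex aggregation of $K$ functions [14]. The price $(\ln K)/n$ in (2.1) is the rate for selecting one of $K$ functions. Here the convex aggregation rate arises even though the hypothesis class has only one parameter.

## 5 A Lower Bound with Zero Minimax Regret

In Proposition 1, shifts from earlier blocks disagree slightly with the active shift. We now remove this disagreement without assigning a separate parameter to each shift. The common optimum advances like a $D$-digit counter. When a higher digit changes, the observations that depend on lower digits leave the tail.

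**Theorem 2** Let $B\ge2$, $\alpha_0\in(0,\frac18]$, $\rho\in(0,1]$ and $m=n\alpha_0/B$. Let $D\ge1$ and $N\ge2$ be integers with $K=N^D\le\rho\sqrt m$. There are a class $\mathcal F$ in a linear space of dimension at most $DN$, $K$ weights depending only on $x$, and two distributions, satisfying Assumptions 1 and 2, with the following property. Every estimator with values in $\mathcal F$ satisfies, under one of the two distributions,
$$\mathbb E_\alpha\mathbb E\big[R_\alpha(\hat f_\alpha)\,\mathbf 1_{\{R^*_\alpha=0\}}\big]\ge c_D\,\frac K{\rho m},$$
where $c_D>0$ depends only on $D$.

**Proof** *Step 1: the instances.* Write $k\in\{0,\dots,K-1\}$ in base $N$, with digits $k_1,\dots,k_D$ starting from the least significant. Define
$$i(k,j)=\begin{cases}-1,&j<k,\\0,&j=k,\\ \max\{l:j_l\ne k_l\},&j>k.\end{cases}$$
This is nondecreasing in $j$.

The parameter $\beta$ consists of $D$ probability vectors $\beta_{l,\cdot}$ on $\{0,\dots,N-1\}$. Let $\beta^j$ be the vertex with $\beta_{l,j_l}=1$ for all $l$. For a given $k$, put $\xi_l=1-\beta_{l,k_l}\in[0,1]$ and
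$$h^+_{k,l}=\xi_l-\Lambda\sum_{l'>l}\xi_{l'},\qquad h^-_{k,l}=1-l-\xi_l-\Lambda\sum_{l'>l}\xi_{l'},\qquad\Lambda=D+1 .$$
Set
$$\zeta=\frac1{8\Lambda^2},\qquad\gamma=\frac{\alpha_0}{(D+3)\sqrt m},\qquad\mu_l=\frac\gamma7(13\Lambda)^{l-D}.$$
Then $|h^\pm_{k,l}|\le\Lambda^2$, $\sum_{l'<l}\mu_{l'}\le\mu_l/(12\Lambda)$ and $3\sum_l\mu_l\le\gamma/2$.

For $e\in\{0,1\}$, the distribution $P^e$ has four kinds of input.

(a) Inputs $x^+_{k,l}$ and $x^-_{k,l}$ have masses $\mu_l$ and $2\mu_l$ and label $\frac38$. There $w_k=1$, the other weights vanish, and $f_\beta=-\zeta h^\pm_{k,l}$. The residual $\frac38+\zeta h^\pm_{k,l}$ lies in $[\frac14,\frac12]$. Every $f_\beta$ vanishes at all inputs of the other kinds.

(b) Inputs $x^{(i)}$, $-1\le i\le D$, have mass $K\gamma$ each. The label is $\frac12$ for $i=-1$ and $\frac38-\zeta i$ otherwise. Put $w_k(x^{(i)})=\#\{j:i(k,j)=i\}/K$. Under $w_k$, each $j$ thus contributes a *portion* of mass $\gamma$ at $x^{(i(k,j))}$. The losses of these portions are nonincreasing in $j$.

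(c) An input $x_*$ has mass $2\alpha_0/B$ and weight $B$ for every $k$. Its label is $\frac12$ with probability $(1-e\gamma/\alpha_0)/2$ and zero otherwise.

(d) The remaining mass, at least $3/4$, is at $(x_0,0)$. The preceding inputs have weighted mass at most $3\alpha_0$, so a value $w_k(x_0)\in[0,2]$ gives $P^0w_k=P^1w_k=1$.

The functions $f_\beta$ are affine in $\beta$, and $\sum_d\beta_{1,d}=1$. Hence $\mathcal F=\{f_\beta\}$ is convex and lies in a linear space of dimension at most $DN$.

*Step 2: the common optimum.* Suppose that, for some $0\le j<K$,
$$\alpha-\alpha_0+e\gamma\in\big[(j+\tfrac12)\gamma,\,(j+1)\gamma\big].\tag{5.1}$$
We show that $\beta^j$ is optimal for every $w_k$ under $P^e$. If $k>j$, the maximal loss $\frac14$ is carried by weighted mass at least $\alpha_0-e\gamma+k\gamma\ge\alpha$ for every $\beta$. All parameters are then optimal.

Let $k\le j$ and $i=i(k,j)$. At $\beta^j$ we have $\xi_l=0$ for $l>i$, and $\xi_i=1$ if $i\ge1$. It follows that:

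- for $l>i$, $h^+_{k,l}=0$ and $h^-_{k,l}=1-l\le-i$;
- for $l=i$, $h^+_{k,l}=1$ and $h^-_{k,l}=-i$;
- for $l<i$, $h^\pm_{k,l}\le1-\Lambda\le-i$.

Let $\mathcal S$ consist of the inputs $x^+_{k,l}$ with $l\ge\max\{i,1\}$, together with $x^-_{k,i}$ if $i\ge1$. Form a tail from $(x_*,\frac12)$, the inputs in $\mathcal S$, and the portions in order until mass $\alpha$ is reached. Since $\mathcal S$ has mass at most $\gamma/2$, (5.1) shows that this process stops in portion $j$. At $\beta^j$, all selected residuals are at least $\frac38-\zeta i$, and all others are at most that value. The tail is therefore optimal for $\beta^j$.

Using the same tail in (2.2) for an arbitrary $\beta$ gives
$$\alpha\big(\mathcal C^{w_k}_\alpha(f_\beta)-\mathcal C^{w_k}_\alpha(f_{\beta^j})\big)\ge\Psi(\xi(\beta))-\Psi(\xi(\beta^j)),\tag{5.2}$$
where $\Psi$ is the total weighted loss on $\mathcal S$, a convex function of $\xi$. Twice any residual on $\mathcal S$ lies in $[\frac12,1]$. Hence $\partial_l\Psi=0$ for $l<i$, and $\partial_i\Psi\le\zeta(\mu_i-\mu_i)=0$ if $i\ge1$. For $l>i$,
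$$\partial_l\Psi\ge\zeta\Big(\frac{\mu_l}2-3\Lambda\sum_{l'<l}\mu_{l'}\Big)\ge\frac{\zeta\mu_l}4 .$$
From $\beta^j$, the coordinate $\xi_i$ can only decrease and the coordinates $\xi_l$, $l>i$, can only increase. The right side of (5.2) is thus nonnegative, and $R^*_\alpha=0$. Taking $k=j$ also gives
$$R_\alpha(f_\beta)\ge\frac{\zeta\mu_1}{4\alpha}\,(1-\beta_{1,j_1}).\tag{5.3}$$

*Step 3: testing.* Let $\alpha-\alpha_0\in[(j+\frac12)\gamma,(j+1)\gamma]$ with $0\le j\le K-2$. Then (5.1) holds with $j$ under $P^0$ and with $j+1$ under $P^1$. These integers have different least significant digits. By (5.3), the two regrets of any $f_\beta$ sum to at least $\zeta\mu_1/(8\alpha_0)$.

The sample laws have $\mathrm{KL}\le2m\gamma^2/\alpha_0^2\le1/8$, so their total variation is at most $1/2$. The two expected regrets therefore sum to at least $\zeta\mu_1/(16\alpha_0)$. The levels considered form a fraction $(K-1)\gamma/(2\rho\alpha_0)$ of $I$. Multiplying these quantities and halving proves the theorem. ∎

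For the same class and weights, the risk-neutral remainder (2.1) is $O(BDK^{1/D}\ln n/n)$. By contrast, when $K\asymp\rho\sqrt m$, the example forces regret of order $m^{-1/2}$ on a constant fraction of the levels. At each of those levels, one predictor is exactly optimal for all shifts.

## 6 Conclusion

For bounded squared loss and convex classes with $\theta<2$, we have determined the minimax oracle remainder of CVaR-based MRO under the conditions of Theorem 1. The number of shifts produces a slow term at a fixed level. After averaging over a range of levels, its cost is linear until the slow rate returns. The upper bound requires a leading constant above one. We have not determined the optimal level-averaged rate at exactly zero minimax regret in a fixed dimension.
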